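# How Many Landmarks Make the Distance Between Flats a Metric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Tang compare geometric objects through their distances to a set of landmarks. For unsigned distances, they showed that five points in general position give a metric on lines in the plane, and $2d+1$ give a metric on hyperplanes in $\mathbb R^d$. We study how few landmarks can work for affine $j$-flats in $\mathbb R^d$, for every $1\le j\le d-1$. Landmarks drawn independently from a density give a metric almost surely if and only if their number is at least
$$n^*=2j(d-j)+\min\{d+1,\,2(d-j)\}.$$
No placement saves more than an $O(d^{-1/3})$ fraction of this number. The minimum is exactly $2d$ for hyperplanes, and exactly $3d-2$ for lines when $d=2^t+1\ge3$. In the latter case the optimal landmark sets have measure zero. For example, seven suitable points distinguish all lines in $\mathbb R^3$, seven random points almost surely do not, and six points never do.

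## 1 Introduction

A set of landmarks $Q=\{q_1,\dots,q_n\}\subset\mathbb R^d$ turns a geometric object into a vector of $n$ distances. Phillips and Tang [PT19] use these vectors to define
$$\mathtt d_Q(F,F')=\Big(\frac1n\sum_{i=1}^n\big(\operatorname{dist}(q_i,F)-\operatorname{dist}(q_i,F')\big)^2\Big)^{1/2}.$$
Storage and comparison time are proportional to $n$, so one wants few landmarks. With too few, different objects receive the same vector, and $\mathtt d_Q$ is only a pseudometric.

For hyperplanes one can attach signs to the distances, and then $d+1$ landmarks suffice. Without signs, the bound in [PT19, Appendix A] is $2d+1$. Flats of higher codimension have no sides, so signs are not available. This already affects lines in $\mathbb R^3$, which are needed to carry the line-based trajectory distance of [PT19] into space.

**The question.** Fix $1\le j\le d-1$ and put $r=\min\{j,d-j\}$. Say that $Q$ is *good* if $\mathtt d_Q$ is a metric on the affine $j$-flats of $\mathbb R^d$. Let $N(j,d)$ be the least size of a good set. *Random* landmarks are drawn independently from any fixed probability density on $\mathbb R^d$. How large is $N(j,d)$, and how much is lost by choosing the landmarks at random?

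**Main results.** In Section 2 we show that $Q$ is good exactly when no nonzero polynomial of degree at most two that is odd under reflection in a $j$-flat vanishes on $Q$. From this we find, for all $j$ and $d$, the exact number of random landmarks that are good with probability one:
$$n^*=2j(d-j)+\min\{d+1,\,2(d-j)\}.$$
For hyperplanes, $N(d-1,d)=n^*=2d$.

In Section 3 we show that random placement is never optimal when $2j<d$. Under a divisibility condition, which holds for instance whenever $d=2j$ or $d=2j+1$, we prove
$$(2j+1)(d-j)+1\le N(j,d)\le(2j+1)(d-j)+r.$$
Under the same condition, $n^*-1$ random landmarks fail almost surely. This gives $N(1,d)=3d-2$ for $d=2^t+1\ge3$.

In Section 4 we prove $N(j,d)\ge(1-O(d^{-1/3}))\,n^*$ for all $j$ and $d$. In particular, flats of dimension $d/2$ need $(1+o(1))d^2/2$ landmarks. Asymptotically, that is as many as are needed to interpolate an arbitrary quadratic polynomial.

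## 2 Distance Between Hyperplanes and Flats

We start with hyperplanes, where the points equidistant from two objects are easy to describe. We then describe these points for all flats.

### 2.1 Warm Up: Hyperplanes

The argument of [PT19] uses the two bisectors of a pair of hyperplanes. It parallels the complement property in real phase retrieval [BCE06]. Using that the bisectors are perpendicular makes it sharp.

**Theorem 2.1.** *A set $Q$ is good for hyperplanes if and only if it is not covered by two perpendicular hyperplanes. Hence $N(d-1,d)=2d$.*

*Proof.* The points equidistant from two distinct hyperplanes form one hyperplane or two perpendicular ones, and every perpendicular pair occurs. This proves the criterion.

Given $2d-1$ points, pass a hyperplane through $d$ of them and a perpendicular one through the rest. On the other hand, perpendicular pairs depend on $2d-1$ parameters. The $2d$-tuples that they cover therefore form a set of dimension at most $2d-1+2d(d-1)<2d^2$, so some $2d$-tuple is not covered. ∎

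### 2.2 Metric Property for Flats

Write a polynomial of degree at most two as
$$g(z)=z^TAz+2b^Tz+c,\qquad \hat A=\begin{pmatrix}A&b\\ b^T&c\end{pmatrix},$$
with $A$ symmetric. Call $g\neq0$ *$j$-odd* if $g\circ\sigma=-g$, where $\sigma$ is the orthogonal reflection in some $j$-flat.

Call $A$ *balanced* if its nonzero eigenvalues come in opposite pairs. Equivalently, its quadratic form is $\sum_{i\le s}\mu_ix_iy_i$ in some orthonormal coordinates, where $\mu_i>0$ and $\operatorname{rank}A=2s$. These matrices form a set of dimension $s+\binom d2-\binom{d-2s}2=2s(d-s)$. Completing the square puts a polynomial with such an $A$ into exactly one of three types.

| type | form after a translation | rank of $\hat A$ | dimension of the family |
|---|---|---|---|
| cone | $z^TAz$ | $2s$ | $2s(d-s)+2s$ |
| cylinder | $z^TAz+\kappa$, with $\kappa\ne0$ | $2s+1$ | $2s(d-s)+2s+1$ |
| paraboloid | $z^TAz+\beta^Tz$, with $0\ne\beta\in\ker A$ | $2s+2$ | $2s(d-s)+d+1$ |

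**Theorem 2.2.** *A set $Q$ is good if and only if no $j$-odd polynomial vanishes on $Q$. The $j$-odd polynomials are the cones with $1\le s\le r$ and the paraboloids with $0\le s\le\min\{j,d-j-1\}$. They form a semialgebraic set of dimension $n^*$.*

*Proof.* Suppose $F\ne F'$ and $\mathtt d_Q(F,F')=0$. Put the origin midway between a closest pair of points of the two flats. Then $F=p+U$ and $F'=-p+U'$, with $p\perp U+U'$.

The singular value decomposition gives orthonormal bases $(u_i)$ of $U$ and $(u_i')$ of $U'$ with $\langle u_i,u_k'\rangle=0$ for $i\ne k$ and $\langle u_i,u_i'\rangle\ge0$. The vectors $u_i+u_i'$ span a $j$-flat orthogonal to $p$ and to every $u_i-u_i'$. Reflection in it exchanges $F$ and $F'$. So $\operatorname{dist}(\cdot,F)^2-\operatorname{dist}(\cdot,F')^2$ is $j$-odd, and it vanishes on $Q$.

Conversely, let $g$ be odd about a $j$-flat $G$. Take orthonormal coordinates $(x,y)\in\mathbb R^j\times\mathbb R^{d-j}$ with $G=\{y=0\}$. Then $g=y^T(Bx+\beta)$. Move the origin inside $G$ so that $\beta\perp\operatorname{im}B$, and rotate both groups of coordinates. We obtain
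$$g=\sum_{i\le s}\mu_ix_iy_i+\beta^Ty,\qquad \mu_i>0,\quad \beta_1=\dots=\beta_s=0. \tag{1}$$
After scaling $g$, write $\mu_i=2\sin2\theta_i$. Let $e_i$ and $f_i$ be the unit vectors of the $x$ and $y$ axes, and set
$$F_\pm=\pm\beta/4+\operatorname{span}\big(\{\cos\theta_i\,e_i\pm\sin\theta_i\,f_i\}_{i\le s},\ \{e_i\}_{s<i\le j}\big).$$
Expanding gives $\operatorname{dist}(\cdot,F_-)^2-\operatorname{dist}(\cdot,F_+)^2=g$. Thus $F_+\ne F_-$, and $\mathtt d_Q(F_+,F_-)=0$ if $g$ vanishes on $Q$.

The nonzero polynomials of the form (1) are exactly the listed cones and paraboloids. By the table, the largest family consists of the paraboloids with $s=j$ when $2j<d$, and of the cones with $s=d-j$ otherwise. In both cases its dimension is $n^*$. ∎

**Remark.** Scaling $g$ down moves $F_\pm$ arbitrarily close to $G$. So whenever $\mathtt d_Q$ fails to be a metric, it fails on arbitrarily close pairs of flats.

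### 2.3 Random Landmarks

We use the following standard dimension count.

**Lemma 2.3.** *Let $\mathcal C$ be a semialgebraic set of nonzero polynomials of degree at most two, closed under nonzero scaling. If $n\ge\dim\mathcal C$, then almost surely no member of $\mathcal C$ vanishes on $n$ random landmarks.*

*Proof.* Consider the pairs $(g,Q)$ where $g\in\mathcal C$ has unit norm and vanishes on $Q$. They form a set of dimension at most $(\dim\mathcal C-1)+n(d-1)<nd$. Its projection to $(\mathbb R^d)^n$ has measure zero. ∎

**Theorem 2.4.** *A set of $n$ random landmarks is good with probability one if and only if $n\ge n^*$.*

*Proof.* Sufficiency follows from Theorem 2.2 and Lemma 2.3. For necessity it is enough to take $n=n^*-1$.

Choose a smooth manifold of dimension $n^*$ consisting of $j$-odd polynomials of degree exactly two. Let $g_0$ be a point of it, with tangent space $T$. Since $g_0$ changes sign, it is squarefree and each of its irreducible factors changes sign. By the real Nullstellensatz, any polynomial of degree at most two that vanishes on the real zeros of $g_0$ is a scalar multiple of $g_0$.

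Evaluations at these zeros therefore span a subspace of $T^*$ of dimension at least $n^*-1$. Choose $n^*-1$ zeros with independent evaluations. By the implicit function theorem, every nearby tuple lies in the zero set of a $j$-odd polynomial.

So all tuples in some product of balls $B_1\times\dots\times B_n$ fail. The same holds for the balls $z+\delta B_i$, for any $z$ and any $\delta>0$. Take $z$ to be a Lebesgue density point of the set where the sampling density is positive. For small $\delta$, each of these balls has positive probability. ∎

**Remark.** The projected distance $\mathtt d_Q^\pi$ of [PT19], which records nearest points, needs far fewer landmarks. It is a metric on $j$-flats exactly when $Q$ contains $d$ affinely independent points. Indeed, if the nearest points agree on such a set, then the difference $P_U-P_{U'}$ of the orthogonal projections is symmetric, traceless and of rank at most one, hence zero. Conversely, suppose $Q$ lies in a subspace $H$ of dimension $d-2$. Fix $U_0\subset H$ of dimension $j-1$. Then all flats $U_0+\ell$, with $\ell$ a line through the origin in $H^\perp$, have the same nearest points.

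## 3 Chosen Landmarks

Some cylinders are limits of $j$-odd polynomials, but no cylinder is $j$-odd. We first exploit this to beat random placement, and then bound how much it can save.

### 3.1 Mirror Landmarks

**Theorem 3.1.** *For all $1\le j\le d-1$ we have $N(j,d)\le(2j+1)(d-j)+r$. When $2j<d$, this bound equals $n^*-1$.*

*Proof.* If $2j\ge d$, the bound equals $n^*$ and Theorem 2.4 applies.

Otherwise take $2j(d-j)\ge d$ random points $q_i$. Almost surely $q_1,\dots,q_d$ form a basis. By Lemma 2.3, almost surely no form $z^TAz$ with $A\neq0$ balanced of rank at most $2j$ vanishes on all the $q_i$. Now add the $d$ points $-q_1,\dots,-q_d$.

Suppose a $j$-odd $g$ vanishes on the resulting set. The equations $g(q_i)=g(-q_i)$ give $b=0$, so the origin is a critical point of $g$. Paraboloids have no critical points, and a cone vanishes at its critical points. Hence $g=z^TAz$, contradicting the choice of the $q_i$. ∎

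### 3.2 A Parity Obstruction

Let $d'=d$ if $2j<d$, and $d'=d+1$ otherwise. Call $(j,d)$ *dyadic* if some power of two that is at least $d'-2r$ divides $r$ or $d'-r$. The power $2^0$ is allowed. So $(j,2j)$ and $(j,2j+1)$ are always dyadic, as is $(j,2^t+j)$ whenever $2^t>j$.

We use two known facts. Arguments of this kind appear in phase retrieval in [CEHV15].

**(F1)** For $1\le k<m$, the variety of complex symmetric $m\times m$ matrices of rank at most $m-k$ has odd degree if $m\equiv\pm k\pmod{2^{\lceil\log_2 2k\rceil}}$ [FFL02, FK07].

**(F2)** Let $X\subset\mathbb C^m$ be an irreducible homogeneous variety of odd degree, defined over $\mathbb R$. Then any system of fewer than $\dim X$ real homogeneous equations of odd degrees has a nonzero real solution on $X$.

To see (F2), pad the system to $\dim X-1$ equations. For generic real coefficients, Bézout's theorem gives an odd number of projective solutions, and conjugation fixes one of them. The general case follows by compactness.

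**Theorem 3.2.** *Suppose $(j,d)$ is dyadic. Then $N(j,d)\ge(2j+1)(d-j)+1$, and $n^*-1$ random landmarks are almost surely not good.*

*Proof.* We find a variety of odd degree that contains the $j$-odd polynomials. We then exclude the cylinders in two ways, one for each claim.

*Step 1: the variety.* If $2j<d$, let $X$ be the set of complex $(A,b,c)$ with $\operatorname{rank}A\le2r$, and put $\rho=r$. Otherwise let $X$ be defined by $\operatorname{rank}\hat A\le 2r$, and put $\rho=r-1$.

Symmetric $d'\times d'$ matrices of rank at most $2r$ form an irreducible variety of dimension $2r(d'-r)+r$. So in both cases
$$\dim X=n^*+r,\qquad n^*-\rho=(2j+1)(d-j)+1.$$
By (F1) with $m=d'$ and $k=d'-2r$, the degree of $X$ is odd.

Require that the coefficients of the characteristic polynomial of $A$ of degrees $1,3,\dots,2r-1$ in its entries vanish. For a real point of $X$, these $r$ equations say that $A$ is balanced. By the table and Theorem 2.2, every nonzero real solution is $j$-odd or is a cylinder with $s\le\rho$.

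Add the $n\ge 1$ linear equations $g(q_i)=0$. They exclude the cylinders with $s=0$, which are nonzero constants.

*Step 2: arbitrary landmarks.* Let $\phi_s(g)$ be the coefficient of $t^{d-2s}$ in $\det(\hat A+t\operatorname{diag}(I_d,0))$. It is homogeneous of degree $2s+1$. For a cylinder $g=(z-p)^TA(z-p)+\kappa$, this determinant equals
$$\det(A+tI)\,\big(\kappa+p^TAp-p^TA(A+tI)^{-1}Ap\big)=\det(A+tI)\,(\kappa+O(t)).$$
Hence $\phi_s(g)\ne0$ when $\operatorname{rank}A=2s$. The equations $\phi_1=\dots=\phi_\rho=0$ therefore exclude all remaining cylinders.

If $n<n^*-\rho$, we have imposed $n+r+\rho<\dim X$ equations of odd degree. By (F2), a $j$-odd polynomial vanishes on $Q$.

*Step 3: random landmarks.* For $n=n^*-1$, the $n+r$ equations of Step 1 have a nonzero real solution by (F2). The cylinders with $s\le\rho$ form a family of dimension $2\rho(d-\rho)+2\rho+1\le n^*-1$. By Lemma 2.3, almost surely none of them vanishes on $Q$. So the solution is almost surely $j$-odd. ∎

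### 3.3 Application to Lines

For $d=2^t+1\ge3$ the pair $(1,d)$ is dyadic, and Theorems 3.1 and 3.2 match.

**Corollary 3.3.** *If $d=2^t+1\ge3$, then $N(1,d)=3d-2$. The good sets of this size have measure zero, while almost every set of size $3d-1$ is good.*

**Remark.** An optimal set for lines in $\mathbb R^3$ is
$$\{\pm(1,0,0),\ \pm(0,1,0),\ \pm(1,1,1),\ (1,2,3)\}.$$
Call the four listed vectors $q_1,\dots,q_4$. By the proof of Theorem 3.1, it suffices that no two perpendicular planes through the origin cover them. Any three are independent, so each plane would contain two. By the formula for $(q_i\times q_k)\cdot(q_l\times q_m)$, two of the numbers
$$(q_1\!\cdot q_2)(q_3\!\cdot q_4),\qquad (q_1\!\cdot q_3)(q_2\!\cdot q_4),\qquad (q_1\!\cdot q_4)(q_2\!\cdot q_3)$$
would then be equal. They are $0$, $2$ and $1$.

**Remark.** In phase retrieval the injective measurement systems form an open set [WX, Theorem 2.3]. So a size that works for one system also works with positive probability for Gaussian ones. Corollary 3.3 shows that this fails for landmarks.

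## 4 Lower Bounds in All Dimensions

For general $(j,d)$ the degree used above can be even. We replace parity by divisibility by high powers of two.

### 4.1 Related Measurement Problems, and Topology

The follow-up paper [PT20] samples landmarks in order to approximate a given $\mathtt d_Q$, and treats hyperplanes with signs. The closest problem to ours is *projection retrieval*, where a linear subspace is to be determined from the lengths of the projections of known vectors. Fickus and Mixon [FM15] derived a lower bound for complex subspaces from a nonembedding theorem. Keiper [Kei] gives measurement sets for real subspaces. Topological obstructions also give lower bounds in quantum tomography [HMW13, KVW] and generalized phase retrieval [WX].

We follow this strategy. Our computations belong to the theory of nonimmersion. Earlier obstructions for Grassmannians come from Stiefel–Whitney classes [HS81] and from integrality theorems [AH59, Wal01], and Step 3 below is an integrality argument of the latter kind. The use of Euler classes twisted by a real line bundle is due to Astey [Ast80] and Davis [Dav84]. Davis obtained the logarithmic error term for real projective spaces, which corresponds to $r=1$. Affine flats introduce an extra bundle summand, so we prove the statement we need directly.

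### 4.2 The Lower Bound

**Theorem 4.1.** *For all $1\le j\le d-1$, with absolute implied constants,*
$$n^*-N(j,d)=\begin{cases}O(r\log d)&\text{if $r$ is even},\\ O\big(\min\{d+r\log d,\ r^3+r^2\log d\}\big)&\text{if $r$ is odd}.\end{cases}$$
*Consequently $(1-O(d^{-1/3}))\,n^*\le N(j,d)\le n^*$, uniformly in $j$.*

*Proof.* Step 1 turns a good set into an embedding of vector bundles. Step 2 turns that embedding into a divisibility relation. Step 3 evaluates the relation for even $r$, and Step 4 treats odd $r$.

*Step 1: a bundle embedding.* Let $U$ be the tautological bundle on the Grassmannian of $r$-dimensional subspaces of $\mathbb R^d$. Let $M(r,d)$ be the least $M\ge0$ for which there is a fiberwise injective bundle map
$$\Phi:U\otimes U^\perp\to\mathbb R^M\oplus U.$$
A nonzero $\tau\in U\otimes U^\perp$ defines a nonzero form $A_\tau(z)=\langle\tau,z\otimes z\rangle$, which is odd about both $U$ and $U^\perp$.

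Let $Q$ be good, of size $n$. If $r=d-j$, then $\tau\mapsto(A_\tau(q))_{q\in Q}$ is injective by Theorem 2.2. So $n\ge M(r,d)$.

Suppose instead that $r=j$. Nonconstant affine functions are $j$-odd, so $Q$ lies in no hyperplane. Put the origin at one landmark, and choose $d$ others that form a basis. Let $g_\tau=A_\tau+\langle\beta_\tau,\cdot\rangle$, where $\beta_\tau$ is the unique vector making $g_\tau$ vanish on that basis.

Let $\Phi(\tau)$ consist of the values of $g_\tau$ at the other $n-d-1$ landmarks, together with the projection of $\beta_\tau$ onto $U$. If $\Phi(\tau)=0$, then $g_\tau$ is odd about $U$ and vanishes on $Q$, which forces $\tau=0$. So $n\ge M(r,d)+d+1$. In both cases,
$$n^*-N(j,d)\le 2r(d-r)-M(r,d)+2r. \tag{2}$$

*Step 2: a divisibility relation.* Write $r=2a+\epsilon$ with $\epsilon\in\{0,1\}$. Put $M=M(r,d)$ and $k=\lfloor d/2\rfloor$, and let
$$B=(\mathbb{CP}^{d-1})^a\times(\mathbb{RP}^{2k-1})^\epsilon.$$
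Let $L_1,\dots,L_a\subset\mathbb C^d$ and $\alpha\subset\mathbb R^d$ be the tautological line bundles. Terms involving $\alpha$ are omitted when $\epsilon=0$. Products of line bundles denote complex tensor products, with $\alpha$ complexified.

Map the real bundle $V=L_1\oplus\dots\oplus L_a\oplus\alpha$ to $\mathbb R^d$ by
$$(z_1,\dots,z_a,u)\mapsto\sqrt2\sum_s\operatorname{Re}z_s+u.$$
This is a fiberwise isometry over the closed set $Z\subset B$ where the products $z_s\cdot z_t$ for $s\le t$, $z_s\cdot\bar z_t$ for $s<t$, and $z_s\cdot u$ all vanish. That set is the zero set of a section $\xi$ of the dual of
$$C=\bigoplus_{s\le t}L_sL_t\ \oplus\ \bigoplus_{s<t}L_s\bar L_t\ \oplus\ \bigoplus_sL_s\alpha.$$

Over $Z$ we have $V\otimes\mathbb R^d=(V\otimes V^\perp)\oplus(V\otimes V)$. So $\Phi$ embeds this bundle in $\mathbb R^M\oplus V\oplus(V\otimes V)$. The target is a real subbundle of the complex bundle
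$$W=\mathbb C^K\oplus\bigoplus_sL_s\oplus\bigoplus_{s,t}(L_sL_t\oplus L_s\bar L_t)\oplus\alpha_{\mathbb C}\oplus\bigoplus_s(L_s\alpha)^{\oplus2},\qquad K=\Big\lceil\frac{M+\epsilon}2\Big\rceil.$$
The source contains the complex bundle $T=\bigoplus_sL_s^{\oplus d}\oplus\alpha_{\mathbb C}^{\oplus k}$. By Tietze's theorem, there is a real-linear bundle map $\Psi:T\to W$ over $B$ that is injective over $Z$.

Let $\Lambda$ be the real tautological line bundle on $\mathbb{RP}^\infty$. On the sphere bundle of $\Lambda\otimes T$ over $B\times\mathbb{RP}^\infty$, the pair $(\xi,\Psi)$ is a nowhere zero section of $C^*\oplus(\Lambda\otimes W)$. So the Euler class of this bundle pulls back to zero there. In any even periodic, complex oriented cohomology theory $E$, the Gysin sequence now gives
$$e(\Lambda\otimes T)\ \text{ divides }\ e(C)\,e(\Lambda\otimes W)\quad\text{in }E^0(B\times\mathbb{RP}^\infty). \tag{3}$$
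Here we used that the Euler classes of a line bundle and of its dual differ by a unit.

*Step 3: even $r$.* We show that
$$M\ge 2r(d-r)-r(\log_2d+8). \tag{4}$$
Put $m=\lfloor(d-3)/2\rfloor$ and $\ell=m-a+1$, so that $2\ell\ge d-r-2$. If $\ell\le0$, then (4) is trivial. Assume $\ell\ge1$.

Apply (3) in complex K-theory, where $e(L)=1-L$ up to a unit. Sending $\Lambda_{\mathbb C}$ to $-1$ defines a ring map to $\mathbb Z_2[L_1,\dots,L_a]/((L_s-1)^d)_s$, where $\mathbb Z_2$ denotes the 2-adic integers. In this ring, $\prod_s(1+L_s)^d$ divides
$$2^K\prod_{s\le t}(1-L_sL_t)\prod_{s<t}(1-L_s/L_t)\prod_s(1+L_s)\prod_{s,t}(1+L_sL_t)(1+L_s/L_t).$$
Let $y_s=L_s-L_s^{-1}$. Then $y_s^2-y_t^2=L_s^{-2}(1-L_s^2L_t^2)(1-L_s^2/L_t^2)$. So the displayed product in turn divides
$$H=2^{K+a}\prod_{s<t}(y_s^2-y_t^2)^2\prod_sy_s^2\,(L_s+L_s^{-1}).$$

For $f$ in the ring, let $\operatorname{res}(f)\in\mathbb Q_2$ be the iterated residue of $f\prod_sy_s^{-(2m+3)}dy_s$ at $L_1=\dots=L_a=1$. This is well defined because $2m+3\le d$. Since $y_s=(L_s-1)(L_s+1)/L_s$, it is integral on multiples of $\prod_s(1+L_s)^d$. Hence $\operatorname{res}(H)\in\mathbb Z_2$.

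We compute this residue in the local coordinates $y_s$, in which $L_s+L_s^{-1}=2(1+y_s^2/4)^{1/2}$. Expanding the two Vandermonde determinants gives
$$\operatorname{res}(H)=2^{K+2a}\,4^{-a\ell}\,a!\ \det\left[\binom{1/2}{m-i-i'}\right]_{0\le i,i'<a}.$$
The dual Jacobi–Trudi identity and the hook-content formula [Mac95, I.3] give the polynomial identity
$$\det\left[\binom{z}{m-i-i'}\right]_{0\le i,i'<a}=\pm\prod_{u=1}^{\ell}\prod_{v=1}^{a}\frac{z+v-u}{u+v-1}.$$
At $z=1/2$, each numerator has 2-adic valuation $-1$. For fixed $v$, the product of the denominators is divisible by $\ell!$, whose valuation is at least $\ell-\log_2d$. The valuation of $a!$ is at most $a$. Integrality therefore forces
$$0\le K+3a-4a\ell+a\log_2d.$$
Together with $M\ge2K-1$ and $2\ell\ge d-r-2$, this proves (4).

*Step 4: odd $r$.* For $r\geq3$, restrict $\Phi$ to the subspaces $U'\oplus\mathbb Re_d$ with $U'\subset\mathbb R^{d-1}$. This shows $M(r,d)\ge M(r-1,d-1)-1$, so (4) gives
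$$M(r,d)\ge2r(d-r)-O(d+r\log d).$$
For $r=1$ this bound is trivial. Appendix A derives from (3) a second bound, valid for all odd $r$:
$$M(r,d)\ge2rd-O(r^3+r^2\log d). \tag{5}$$

Substituting these bounds into (2) proves the first claim. For the second, note that $n^*\ge rd$. When $r$ is odd, use (5) for $r\le d^{1/3}$ and the other bound for larger $r$. ∎

## 5 Conclusion and Discussion

The table summarizes the number of landmarks needed for the unsigned distance to be a metric.

| objects | sufficient by [PT19] | random, with probability one | best placement |
|---|---|---|---|
| lines in $\mathbb R^2$ | $5$ | $4$ | $4$ |
| hyperplanes in $\mathbb R^d$ | $2d+1$ | $2d$ | $2d$ |
| lines in $\mathbb R^3$ | – | $8$ | $7$ |
| lines, $d=2^t+1\ge3$ | – | $3d-1$ | $3d-2$ |
| lines, any $d\ge3$ | – | $3d-1$ | $3d-O(\log d)$ |
| $j$-flats in $\mathbb R^d$ | – | $n^*$ | $(1-O(d^{-1/3}))\,n^*$ |

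Positive weights on the landmarks do not affect the metric property, so the bounds also hold for the weighted distance of [PT19].

We have not determined $N(j,d)$ exactly in general. Two natural open cases are whether $N(1,d)=3d-2$ for every $d$, and whether the lower bound of Theorem 3.2 is attained when $r\ge2$.

## References

- [AH59] M. F. Atiyah and F. Hirzebruch. Quelques théorèmes de non-plongement pour les variétés différentiables. *Bull. Soc. Math. France* 87, 1959.
- [Ast80] L. Astey. Geometric dimension of bundles over real projective spaces. *Quart. J. Math.* 31, 1980.
- [BCE06] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.
- [CEHV15] A. Conca, D. Edidin, M. Hering and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* 38, 2015.
- [Dav84] D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.* 120, 1984.
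- [Dri74] V. G. Drinfeld. Elliptic modules. *Math. USSR-Sb.* 23, 1974.
- [FFL02] D. Falikman, S. Friedland and R. Loewy. On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific J. Math.* 207, 2002.
- [FK07] S. Friedland and C. Krattenthaler. 2-adic valuations of certain ratios of products of factorials and applications. *Linear Algebra Appl.* 426, 2007.
- [FM15] M. Fickus and D. G. Mixon. Projection retrieval: theory and algorithms. *SampTA*, 2015.
- [HKR00] M. J. Hopkins, N. J. Kuhn and D. C. Ravenel. Generalized group characters and complex oriented cohomology theories. *J. Amer. Math. Soc.* 13, 2000.
- [HMW13] T. Heinosaari, L. Mazzarella and M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318, 2013.
- [HS81] H. Hiller and R. E. Stong. Immersion dimension for real Grassmannians. *Math. Ann.* 255, 1981.
- [Kei] S. Keiper. Approximation of generalized ridge functions in high dimensions. arXiv:1701.07018.
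- [KVW] M. Kech, P. Vrana and M. M. Wolf. The role of topology in quantum tomography. arXiv:1503.00506.
- [Mac95] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.
- [PT19] J. M. Phillips and P. Tang. Simple distances for trajectories via landmarks. arXiv:1804.11284.
- [PT20] J. M. Phillips and P. Tang. Sketched MinDist. arXiv:1907.02171.
- [Wal01] M. Walgenbach. Lower bounds for the immersion dimension of homogeneous spaces. *Topology Appl.* 112, 2001.
- [WX] Y. Wang and Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.

## A The Lower Bound for Odd $r$

We prove (5), beginning with two algebraic lemmas. Write $\mathbb Z_{(2)}$ for the rationals with odd denominator, and $[x^i]$ for coefficient extraction.

**Lemma A.1.** *Let $0\le w<m\le d$, and let $H$ be the matrix with entries $[x^{m-1}]\,x^{i+l}(1-x)^{-m}$ for $0\le i,l\le w$. Then $H$ is invertible, and $2^{\lfloor\log_22d\rfloor}H^{-1}$ has entries in $\mathbb Z_{(2)}$.*

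*Proof.* The matrix represents a bilinear form on integer polynomials of degree at most $w$. Use the integral bases $x^{w-i}$ and $x^l(1-x)^{w-l}$, and put $v=m-1-w$. The entries become
$$\binom{2v+i}{v+l}=\binom{2v+i}{v}\binom{v+i}{l}\binom{v+l}{l}^{-1}.$$
The integer matrix $\big[\binom{v+i}{l}\big]$ has determinant one. So each entry of the inverse is an integer divided by a single $\binom{2v+i}{v}$. By Kummer's theorem, this binomial coefficient has 2-adic valuation at most $\log_22d$. ∎

**Lemma A.2.** *Let $S$ be a regular local ring with regular parameters $\lambda,x_1,\dots,x_p$, in which $2$ is a nonzero element of the maximal ideal. Let $\operatorname{ord}$ denote order with respect to that ideal. For integers $d/3\le m_s\le d$, put*
$$J=\Big(x_1^{m_1},\dots,x_p^{m_p},\ \prod_s(\lambda-x_s)^{m_s}\Big),\qquad \Sigma=\sum_sm_s,\qquad t=p\lfloor\log_22d\rfloor.$$
*If $h\ne0$ and $h\lambda^K\in J$, then $K\ge2\Sigma-6p\operatorname{ord}(2^th)$.*

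*Proof.* Let $w=\operatorname{ord}(2^th)\ge1$. The claim is trivial if $w\ge d/3$, so assume $w<m_s$ for all $s$. Put $\sigma=2\Sigma-p-1$. It suffices to rule out $K\le\sigma-(p+1)w$.

Let $R$ be the quotient of the polynomial ring $\mathbb Z_{(2)}[\lambda,x_1,\dots,x_p]$ by the displayed generators of $J$. It is obtained by successively adjoining roots of monic polynomials. So it is free and graded, and the coefficient $\int$ of its top basis monomial $\lambda^{\Sigma-1}\prod_s x_s^{m_s-1}$, of degree $\sigma$, defines a perfect pairing. Expanding $\prod_s(\lambda-x_s)^{-m_s}$ in powers of $1/\lambda$ gives
$$\int x^I\lambda^{\sigma-|I|}=\prod_s\,[x^{m_s-1}]\,x^{I_s}(1-x)^{-m_s}. \tag{6}$$

Let $\mathbb F$ be the residue field of $S$. The initial forms of the generators of $J$ are a regular sequence, so the associated graded ring of $S/J$ is $R\otimes\mathbb F$. The initial form of $2^th$ is nonzero there, since its degree $w$ is below the degree of every relation. By the perfect pairing, some monomial $f$ of degree $\sigma-w$ satisfies
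$$2^thf\notin J.$$

Suppose $K\le\sigma-(p+1)w$. Then we may consider elements
$$g=\sum_{I'\in\{0,\dots,w\}^p}g_{I'}\,x^{I'}\lambda^{\sigma-w-K-|I'|}.$$
We want $\int g\lambda^K\phi=2^t\int f\phi$ for every monomial $\phi=x^I\lambda^{w-|I|}$ of degree $w$. By (6), the coefficient matrix of this system consists of distinct rows of a Kronecker product of $p$ matrices from Lemma A.1. So the system has a solution with all $g_{I'}\in\mathbb Z_{(2)}$.

The pairing then gives $g\lambda^K=2^tf$ in $R$. Hence $2^thf\equiv gh\lambda^K\equiv0\pmod J$, a contradiction. ∎

*Proof of (5).* Apply (3) to Morava $E$-theory of height two at the prime $2$. Write $+_F$ for its formal group law and $[2](x)=x+_Fx$. We use two standard facts.

- $E^*(\mathbb{RP}^\infty)=E^*[[\lambda]]/([2](\lambda))$, and this module is finite and free over $E^*$ [HKR00, §5].
- There is a complete regular local ring $D$, finite and flat over $E^0$, with regular parameters $\lambda,x_0$ satisfying $[2](\lambda)=[2](x_0)=0$. It is Drinfeld's ring of level-2 structures [Dri74, Proposition 4.3]. By flatness, $2\ne0$ in $D$.

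Let $\lambda=e(\Lambda_{\mathbb C})$, $x_0=e(\alpha_{\mathbb C})$ and $x_s=e(L_s)$. Put $m_0=k$ and $m_1=\dots=m_a=d$. The Künneth formula and the Gysin sequence of $\mathbb{RP}^{2k-1}\to\mathbb{CP}^{k-1}$ give
$$E^0(B\times\mathbb{RP}^\infty)=E^0[[\lambda,x_0,\dots,x_a]]\big/\big([2](\lambda),\,[2](x_0),\,x_0^{m_0},\dots,x_a^{m_a}\big).$$
So in the regular local ring $S=D[[x_1,\dots,x_a]]$, relation (3) implies
$$h\lambda^K\in\Big(x_0^{m_0},\dots,x_a^{m_a},\ \prod_{s=0}^a(\lambda+_Fx_s)^{m_s}\Big).$$
Here $h$ is the product of the Euler classes of the $O(r^2)$ line bundles in $C$ and $\Lambda\otimes W$ other than those in $\Lambda\otimes\mathbb C^K$.

Each factor of $h$ has order one, except for the factors $[2](x_s)$ with $s\ge1$. These have order at most four, because the height is two. Thus $h\ne0$ and $\operatorname{ord}h=O(r^2)$. The order of $2$ is a constant depending only on $D$.

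Finally, $\lambda+_Fx_s=\lambda+u_sx_s$ for a unit $u_s$. Replacing the parameter $x_s$ by $-u_sx_s$ puts the ideal into the form of Lemma A.2, with $p=a+1$ and $2\Sigma=2ad+2k\ge rd-1$. The lemma gives
$$K\ge rd-O(r^3+r^2\log d).$$
Since $M\ge2K-2$, this proves (5). ∎
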